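\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\title[Nearly Tight Bounds on Fully Distributed Throughput]{Nearly Tight Bounds on Fully Distributed Throughput in Euclidean Wireless Networks with Fixed Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what fraction of the throughput region a fully distributed algorithm can stabilize in the physical (SINR) model with fixed powers. A sender knows its own link length, power and arrival rate, reads a common clock, and learns whether its own transmissions succeed. The answer depends on one parameter of the power scheme, its \emph{height} $H$. This is the length of the longest sequence of admissible links in which, at each step, the transmitted power at least doubles and the received signal at least halves. For links in $\R^D$ with path-loss exponent $\alpha>D$ and the usual margin over noise, we show that the best efficiency ratio is $\Omega(1/H)$ and $O((\log^* H)^2/H)$. Consequently, in this setting, a length-monotone, sublinear power assignment admits constant efficiency if and only if it is uniform or linear up to constant factors. For mean power, every such algorithm has worst-case efficiency $O(1/\log n)$ on $n$ links, even on a line.
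\end{abstract}

\maketitle

\section{Introduction}

Packets in a wireless network arrive over time, and the senders that hold them compete for one channel. A scheduling algorithm is \emph{stable} if it keeps the queues bounded. Its \emph{efficiency ratio} is the fraction of the throughput region of Tassiulas and Ephremides \cite{TE92} on which it is guaranteed to be stable. Algorithms in which neighboring links exchange messages presuppose a working means of communication. It is therefore natural to ask what efficiency is possible for senders that know nothing about each other.

\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} took up this question in the physical, or SINR, model. In their algorithm \alg{Reflect}, each sender transmits with probability proportional to its own arrival rate. For every length-monotone, sublinear power assignment, the efficiency is $\Omega(\Delta^{-\alpha})$, where $\Delta$ is the ratio of the longest to the shortest link length and $\alpha$ is the path-loss exponent. Giving separate slots to the length classes improves this to $\Omega(1/\log\Delta)$. For linear power they obtain a constant. They leave open whether an ``unconditional'' constant, independent of both $\Delta$ and the number $n$ of links, can be achieved in general.

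In this paper, we answer this question for fully distributed algorithms in Euclidean space, for every way of fixing the powers. We allow the senders a common clock and acknowledgements of their own transmissions. The answer depends on the \emph{height} $H$ of the power scheme, which counts how often the transmitted power can double while the received signal halves. We give an algorithm with efficiency $\Omega(1/H)$, provided that $\alpha$ exceeds the dimension. We also prove that no algorithm does better than $O((\log^*H)^2/H)$, even on a line. Thus an unconditional constant is achievable exactly when the height is finite.

Within the class studied in \cite{AHM}, only the two extremes, uniform and linear power, have finite height. Mean power lies between them, and it is the assignment usually preferred for its capacity. For mean power, our bound shows that the link partitioning of \cite{AHM} is optimal up to a factor $O((\log^*\Delta)^2)$. It also shows that the efficiency $\Omega(1/\log n)$ obtained in \cite{HHMW} cannot be improved by a fully distributed algorithm.

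The obstacle is a lack of information. Suppose that one link has much less power than another, but a much stronger signal. It can then sit near the other link's receiver and jam it, while its own transmissions are never disturbed. We nest such pairs in a network that is easy to schedule, but in which information flows only from short links to long ones.

When no such pairs exist, we show that first-fit scheduling is within a constant of optimal and can be carried out with acknowledgements alone. The proof treats interference as a Riesz potential in a space of higher dimension. The domination principle of potential theory then allows an exchange argument that loses nothing from one step to the next.

Section \ref{sec:alg} contains the algorithm and the statements of the results. Section \ref{sec:model} fixes the model, and Section \ref{sec:related} compares the results with earlier work. We analyze the algorithm in Section \ref{sec:stab} and prove the impossibility result in Section \ref{sec:instab}.

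\section{Algorithm and Results}
\label{sec:alg}

A network is a set $L$ of $n$ links in $\R^D$. Link $l_u$ has a sender $s_u$, a receiver $r_u$, length $\ell_u=|s_u-r_u|>0$, a fixed power $P_u>0$, and a packet arrival rate $m_u$. Its \emph{signal} is $\sigma_u=P_u/\ell_u^\alpha$, and its \emph{type} is the pair $(\ell_u,P_u)$.

A \emph{power scheme} is a non-empty set $\calT$ of types, and a \emph{$\calT$-network} is a network whose links have types in $\calT$. For example, $\calT$ may be the graph of a function $P(\ell)$ on some range of lengths. As in \cite{AHM}, we assume throughout that all types have a constant margin over the noise (Assumption \ref{ass:noise}).

\begin{defn}
For types with signals $\sigma$ and $\sigma'$, write $(\ell,P)\prec(\ell',P')$ if $P'\ge 2P$ and $\sigma'\le\sigma/2$. The \emph{height} $H$ of $\calT$ is the supremum of the number of types in a $\prec$-chain in $\calT$.
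\end{defn}

Suppose that $H$ is finite. Each link $l_u$ computes three numbers from $\calT$ and its own data.
\begin{itemize}
\item Its \emph{layer}, in $\{1,\dots,H\}$, is the size of a longest chain that ends at its type. Links in the same layer have incomparable types.
\item Its \emph{rank} is $\rk(u)=\lfloor\log_2(P_u\sigma_u)\rfloor$.
\item Its \emph{share} $x_u$ is the smallest number of the form $2^i$, $i\in\mathbb Z$, that is at least $16AHm_u$. Here $A\ge1$ is the constant of Lemma \ref{lem:sparse}.
\end{itemize}
Links with $m_u=0$ stay silent, and we ignore them.

Time is divided into \emph{rounds} of $2H$ slots. In each round, each layer has one \emph{control slot} and one \emph{data slot} to itself. Rounds are grouped into \emph{epochs}, and epoch $j=1,2,\dots$ consists of $2J^4$ rounds, where $J=2^j$. In the control slots of an epoch, a link acquires a set $W_u$ of \emph{phases} from $\{0,\dots,J-1\}$, as early as it can. It uses these phases in the data slots of the next epoch. The data slots of the first epoch are idle.

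\begin{algorithm}
\caption{Settle (run by link $l_u$ in the slots of its layer, for each $j\ge1$, with $J=2^j$)}
\begin{algorithmic}[1]
\STATE \emph{In the control slots of epoch $j$:}
\STATE $W_u\leftarrow\emptyset$
\STATE Form $Z_u\subseteq\{1,\dots,J^2\}$ by including each element independently with probability $1/J$
\FOR{$\theta\leftarrow0,1,\dots,J-1$}
  \FOR{$q\leftarrow J,J-1,\dots,-J+1$}
    \FOR{$i\leftarrow1,\dots,J^2$ (one control slot each)}
      \IF{$\theta\in W_u$}
        \STATE Transmit a dummy packet
      \ELSIF{$|W_u|<x_uJ$ and $q=\rk(u)$ and $i\in Z_u$}
        \STATE Transmit a dummy packet, and add $\theta$ to $W_u$ if it succeeds
      \ENDIF
    \ENDFOR
  \ENDFOR
\ENDFOR
\STATE \emph{In data slot $i=0,1,\dots$ of epoch $j+1$, using the final set $W_u$ of epoch $j$:}
\STATE Let $\theta$ be the number obtained by reversing the $j$ bits of $i\bmod J$
\IF{$\theta\in W_u$ and a packet is waiting}
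  \STATE Transmit it with probability $1/(2A)$
\ENDIF
\end{algorithmic}
\end{algorithm}

Our main results are the following two theorems. Fully distributed algorithms are defined formally in Def.~\ref{def:fd}. Hidden constants depend only on $\alpha$, $D$ and the SINR threshold $\beta$, unless stated otherwise.

\begin{theorem}
\label{th:stab}
Let $\alpha>D$, and let $\calT$ be a power scheme of finite height $H$. On $\calT$-networks in $\R^D$ with arrivals of finite variance, \alg{Settle} is a fully distributed algorithm with efficiency ratio $\Omega(1/H)$.
\end{theorem}

\begin{theorem}
\label{th:instab}
Let $\alpha>0$, let $\calT$ be a power scheme of height $H$, and consider any fully distributed algorithm on $\calT$-networks on the line.
\begin{enumerate}
\item[(a)] If $H$ is finite, the efficiency ratio is $O((\log^*H)^2/H)$.
\item[(b)] If $H$ is infinite, the efficiency ratio on networks with at most $n$ links is $O(1/\log n)$, even if the algorithm depends on $n$.
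\end{enumerate}
Both bounds remain true if the algorithm also has shared randomness, identifiers and threshold carrier sensing, in the sense of Def.~\ref{def:assisted}. The constants then also depend on the sensing threshold $\varepsilon$.
\end{theorem}

Let $\gamma^*(\calT)$ be the supremum of the efficiency ratios of fully distributed algorithms on $\calT$-networks in $\R^D$. A power assignment $P(\ell)$ is \emph{length-monotone} if $P(\ell)$ is non-decreasing, and \emph{sublinear} if $P(\ell)/\ell^\alpha$ is non-increasing. We normalize the largest admissible length to $1$.

\begin{corollary}
\label{cor:dich}
Let $\alpha>D$. Then $\gamma^*(\calT)>0$ if and only if $\calT$ has finite height. If $\calT$ is the graph of a length-monotone, sublinear assignment on $(0,1]$, this holds if and only if $P(\ell)=\Theta(1)$ or $P(\ell)=\Theta(\ell^\alpha)$.
\end{corollary}

\begin{proof}
The first claim follows from Thm.~\ref{th:stab} and Thm.~\ref{th:instab}(b). As $\ell$ decreases to $0$, the power is non-increasing and the signal is non-decreasing. If the power tends to $0$ and the signal to $\infty$, there are chains of every size. Otherwise one of the two varies by a bounded factor, which bounds the height.
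\end{proof}

\begin{corollary}
\label{cor:delta}
Let $\alpha>D$ and $\Delta\ge2$, and let the lengths range over $[1/\Delta,1]$.
\begin{enumerate}
\item[(a)] Whatever powers are allowed, $\gamma^*=\Omega(1/\log\Delta)$.
\item[(b)] Let $P(\ell)$ be proportional to $\ell^{\tau\alpha}$. If $\tau\le0$ or $\tau\ge1$, then $\gamma^*=\Omega(1)$. For each fixed $\tau\in(0,1)$, including mean power $\tau=1/2$, we have $\gamma^*=O((\log^*\Delta)^2/\log\Delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Along a chain, $\ell^\alpha=P/\sigma$ grows by a factor of at least $4$ per step, so $H=O(\log\Delta)$. In (b), $H=1$ if $\tau\notin(0,1)$, and $H=1+\lfloor\alpha\min\{\tau,1-\tau\}\log_2\Delta\rfloor$ otherwise.
\end{proof}

\section{Some Preliminaries}
\label{sec:model}

Write $d_{uv}=|s_u-r_v|$. The \emph{interference} of a set $S$ of links on $l_v$ is $I_S(v)=\sum_{l_u\in S\setminus\{l_v\}}P_u/d_{uv}^\alpha$. When $S$ is the set of links transmitting in a slot, $l_v\in S$ succeeds if and only if
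\begin{equation}
\label{eq:sinr}
\sigma_v\ge\beta\,(I_S(v)+N)\ ,
\end{equation}
where $\beta>0$ is the SINR threshold and $N\ge0$ is the noise. The set $S$ is \emph{feasible} if all of its links succeed. We identify sets of links with their characteristic vectors.

\begin{assumption}
\label{ass:noise}
Every type in a power scheme has signal at least $2\beta N$.
\end{assumption}

Let $c_v=\beta/(1-\beta N/\sigma_v)$. The assumption says that $c_v\le2\beta$, and Eqn.~\ref{eq:sinr} says that $I_S(v)\le\sigma_v/c_v$. Following \cite{HW09,KV10}, the \emph{affectance} of $l_u$ on $l_v\neq l_u$ is
\[
a_u(v)=\min\Big\{1,\ \frac{c_vP_u}{\sigma_vd_{uv}^\alpha}\Big\}\ .
\]
We put $a_v(v)=0$ and $a_S(v)=\sum_{l_u\in S}a_u(v)$. If $a_S(v)<1$, then Eqn.~\ref{eq:sinr} holds.

We also use a smoothed version of interference, which ignores distances smaller than the link lengths. Define
\[
\rho_{uv}=\max\{\ell_u,\ell_v,|s_u-s_v|\}
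\qquad\text{and}\qquad
G_S(v)=\sum_{l_u\in S}\frac{P_u}{\rho_{uv}^\alpha}\ .
\]
If $l_v\in S$, its own term in $G_S(v)$ is $\sigma_v$. Since $d_{uv}\le|s_u-s_v|+\ell_v\le2\rho_{uv}$,
\begin{equation}
\label{eq:smooth}
G_{S\setminus\{l_v\}}(v)\le2^\alpha I_S(v)\ .
\end{equation}

\emph{Queues.} The numbers of packets arriving at $l_u$ in the different slots are i.i.d., with mean $m_u$ and finite variance, and different links are independent. Queues start empty. An algorithm \emph{stabilizes} the network if the expected queue lengths are bounded uniformly in time. The \emph{throughput region} $\Lambda$ is the convex hull of the feasible sets \cite{TE92}. The \emph{efficiency ratio} of an algorithm on a class of networks is the supremum of the $\gamma$ such that it stabilizes every network in the class whenever $m\in\gamma\Lambda$. It is at most $1$.

\begin{defn}
\label{def:fd}
An algorithm is \emph{fully distributed} if all senders run the same program, which may depend on $\calT,\alpha,\beta,N$ and $D$. In each slot, the program decides whether to transmit a packet, possibly a dummy, at the link's fixed power. It sees only the slot number, the link's type and arrival rate, its arrivals so far, private random bits, and the outcomes of its own earlier transmissions.
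\end{defn}

\begin{defn}
\label{def:assisted}
Fix $\varepsilon>0$. In an \emph{assisted} algorithm, the sender of $l_u$ also has a random string shared by all senders, and an identifier. The identifiers are distinct and are assigned adversarially from a set of size $n^2$, where $n$ is a known bound on the number of links. After each slot, the sender is told whether a transmission of $l_u$ would have succeeded, and whether the total power received at $s_u$ from the other senders exceeded $\varepsilon\sigma_u$.
\end{defn}

The \emph{tower numbers} are $1,2,4,16,65536,\dots$, where $b$ is followed by $2^b$. For $x\ge1$ we let $\log^*x$ be the number of tower numbers that are at most $x$.

\emph{Potentials.} We need one classical result, the domination principle for Riesz kernels. For a finite positive measure $\mu$ on $\R^{D'}$, let $U^\mu(x)=\int|x-y|^{-\alpha}\,d\mu(y)$.

\begin{lemma}[{\cite[Thms.~1.27 and 1.29]{Landkof}; see also \cite[Thm.~2.4]{Zorii}}]
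\label{lem:dom}
Let $D'\ge3$ and $D'-2\le\alpha<D'$. Let $\mu,\mu'$ be finite positive measures on $\R^{D'}$ with $\int U^\mu\,d\mu<\infty$. If $U^\mu\le U^{\mu'}$ holds $\mu$-almost everywhere, then it holds everywhere.
\end{lemma}

\section{Related work}
\label{sec:related}

Le et al.\ \cite{LMJS} studied stability in the SINR model for a variant of longest-queue-first scheduling in which nearby links exchange messages. The bounds of \cite{AHM} quoted above need no messages. For length-monotone, sublinear assignments, efficiency $\Omega(1/\log^2n)$ was obtained in \cite{AHM2} with carrier sensing, and by Kesselheim \cite{Kess} with a common clock and knowledge of the network size. Halld\'orsson, Holzer, Mitra and Wattenhofer \cite{HHMW} improved this to $\Omega(1/\log n)$ for the assignments $\ell^{\tau\alpha}$ with $0<\tau<1$.

These bounds hold in general metric spaces, while Thm.~\ref{th:stab} is restricted to $\R^D$ with $\alpha>D$. In that setting it covers arbitrary powers, and it gives a constant for uniform power. Unlike the basic form of \alg{Reflect}, our algorithm needs a common clock. This is unavoidable: without one, acknowledgement-based protocols have efficiency $O(\log n/n)$ under uniform power \cite{Kess}.

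Chaporkar and Proutiere \cite{CP} achieve throughput optimality without messages, using senders that vary their power and measure interference levels. Halld\'orsson and Tonoyan \cite{HT,HT2} approximate scheduling with power control within $O(\log^*\Delta)$, and within $O(\log\log\Delta)$ using length-based powers, by coloring conflict graphs built from the positions of the links. Both approaches use information that our senders lack.

We know of no earlier super-constant loss of efficiency that applies to all fully distributed algorithms with a common clock. The logarithmic lower bound of \cite{HM} concerns the time to send one packet per link, and it may be only additive. The closest results are those of \cite{HT2}, which bound two specific algorithms: first-fit, and randomized contention with a common sequence of probabilities. Their bound for first-fit with uniform power is relative to the optimum with power control, so it does not conflict with Lemma \ref{lem:key} below.

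Several of our ingredients come from this literature. Our hard network is a tree of the kind used in online coloring \cite{GL}, realized with disks in \cite{CFKP} and with links in \cite{HT2}. The use of short links that never notice a long one goes back to the lower bound in \cite{Kess}. To handle all algorithms, we need a realization in which no combination of transmissions reveals anything to a shorter link. On the positive side, first-fit was proposed for uniform power in \cite{HW09}. Lemma \ref{lem:sparse} combines a packing argument, as in \cite{Hall}, with a comparison to the nearest link, as in \cite{KV10,AHM}. The random thinning in the data slots follows \alg{Reflect}. We have not seen the domination principle applied to link scheduling before.

\section{Proof of Stability}
\label{sec:stab}

In this section we prove Thm.~\ref{th:stab}, so $\alpha>D$. We show that the links holding a phase affect each other only by a constant, and that every link collects its share of the phases.

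Call two links \emph{close} if $|s_u-s_v|\le2\max\{\ell_u,\ell_v\}$. The following observation is the only property of layers that we use.

\begin{observation}
\label{obs:rank}
Let $l_u$ and $l_v$ be in the same layer, with $\rk(u)\ge\rk(v)$. Then $P_u\ge P_v/4$ and $\sigma_u\ge\sigma_v/4$. If the links are close, then $P_u/\rho_{uv}^\alpha\ge2^{-\alpha-2}\sigma_v$.
\end{observation}

\begin{proof}
We have $P_u\sigma_u>P_v\sigma_v/2$. If $P_u<P_v/4$, then $\sigma_u>2\sigma_v$. If $\sigma_u<\sigma_v/4$, then $P_u>2P_v$. In both cases the two types are comparable, a contradiction. The quantity $P_u/\max\{\ell_u,\ell_v\}^\alpha$ equals $\sigma_u$ or $(P_u/P_v)\sigma_v$, so it is at least $\sigma_v/4$. For close links, $\rho_{uv}\le2\max\{\ell_u,\ell_v\}$, which gives the last claim.
\end{proof}

\begin{lemma}
\label{lem:sparse}
Let $S$ be a set of links in one layer, listed in an order of non-increasing rank. Suppose that each $l_v\in S$ receives interference at most $\sigma_v/\beta$ from its predecessors. Then $a_S(v)\le A$ for all $l_v\in S$, for some constant $A\ge1$.
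\end{lemma}

\begin{proof}
First, consider the links $l_u\in S$ whose closed balls $B(s_u,\ell_u)$ contain a given point. They are pairwise close. Let $l_w$ be the last of them. By Obs.~\ref{obs:rank}, each of the others contributes at least $2^{-\alpha-2}\sigma_w$ to $G_S(w)$. By Eqn.~\ref{eq:smooth}, they contribute at most $2^\alpha\sigma_w/\beta$ in total. Hence every point lies in at most $A_1=1+4^{\alpha+1}/\beta$ of the balls.

Next, we claim that for some constant $A_2$,
\begin{equation}
\label{eq:A2}
G_S(v)\le A_2\sigma_v\qquad\text{for all }l_v\in S\ .
\end{equation}
The link $l_v$ and its predecessors contribute at most $(1+2^\alpha/\beta)\sigma_v$. For a successor $l_u$, put $t_u=\min\{\ell_u,\ell_v\}$. Obs.~\ref{obs:rank} gives $P_u\le4P_v$ and $\sigma_u\le4\sigma_v$, so
\[
P_u\le4\sigma_vt_u^\alpha\le4\sigma_v\ell_v^{\alpha-D}t_u^D\ .
\]
Every $x\in B(s_u,t_u)$ satisfies $\ell_v+|x-s_v|\le3\rho_{uv}$. If $\omega$ is the volume of the unit ball in $\R^D$, it follows that
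\[
\frac{P_u}{\rho_{uv}^\alpha}\le\frac{4\cdot3^\alpha}{\omega}\,\sigma_v\ell_v^{\alpha-D}\int_{B(s_u,t_u)}\frac{dx}{(\ell_v+|x-s_v|)^\alpha}\ .
\]
Each point lies in at most $A_1$ of these balls. The successors thus contribute at most
\[
\frac{4\cdot3^\alpha A_1}{\omega}\,\sigma_v\int_{\R^D}\frac{dx}{(1+|x|)^{\alpha}}\ .
\]
The integral is finite since $\alpha>D$, and Eqn.~\ref{eq:A2} follows.

Finally, we bound $a_S(v)$. The predecessors contribute at most $c_v/\beta\le2$. At most $A_1$ successors have $d_{uv}\le\ell_u$, and each contributes at most $1$. Let $S'$ be the set of the other successors. If it is non-empty, let $l_w\in S'$ minimize $d_{wv}$. For $l_u\in S'$ we have $\ell_u<d_{uv}$, $\ell_w<d_{wv}\le d_{uv}$ and $|s_u-s_w|\le2d_{uv}$. Thus $\rho_{uw}\le2d_{uv}$, and by Eqn.~\ref{eq:A2} and Obs.~\ref{obs:rank},
\[
I_{S'}(v)\le2^\alpha G_S(w)\le2^\alpha A_2\sigma_w\le2^{\alpha+2}A_2\sigma_v\ .
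\]
The lemma holds with $A=2+A_1+2^{\alpha+3}\beta A_2$.
\end{proof}

Let $c_0=2^{-\alpha-2}\min\{1,1/\beta\}$. We say that a set $S$ \emph{covers} $l_v$ if $G_S(v)\ge c_0\sigma_v$. Every set covers its own members.

\begin{lemma}
\label{lem:cover}
Suppose that $l_v$ fails when it transmits together with a set $S$ of links of its layer, all of rank at least $\rk(v)$. Then $S$ covers $l_v$.
\end{lemma}

\begin{proof}
If some link of $S$ is close to $l_v$, apply Obs.~\ref{obs:rank}. Otherwise, every $l_u\in S$ has $\rho_{uv}=|s_u-s_v|>2\ell_v$, and hence $d_{uv}\ge\rho_{uv}/2$. Then $G_S(v)\ge2^{-\alpha}I_S(v)>2^{-\alpha}\sigma_v/(2\beta)$.
\end{proof}

The next lemma is the core of the analysis. It says that a schedule is within a constant of optimal if each of its sets covers all the links that are still waiting. It holds for arbitrary powers.

\begin{lemma}
\label{lem:key}
There is an integer constant $\kappa\ge1$ with the following property. Let $y$ be a vector of non-negative integer demands with $y\le F_1+\dots+F_T$, where the sets $F_t$ are feasible. Let $S_1,\dots,S_{\kappa T}$ be sets of links, and call $l_v$ \emph{pending} at step $i$ if it lies in fewer than $y_v$ of the sets $S_1,\dots,S_{i-1}$. Suppose that each $S_i$ consists of links pending at step $i$, and covers all such links. Then each $l_v$ lies in exactly $y_v$ of the sets.
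\end{lemma}

\begin{proof}
We first represent links by measures. Let $D'=\lceil\alpha\rceil+1$. Then $D'\ge D+2\ge3$ and $D'-2\le\alpha<D'$, so Lemma \ref{lem:dom} applies. Let $B_u\subset\R^{D'}$ be the closed ball with radius $\ell_u$ and center $o_u=(s_u,2\ell_u,0,\dots,0)$. Let $\mu_u$ be the measure of total mass $P_u$ that is uniform on $B_u$. For a real vector $z$ indexed by the links, write $U[z]=\sum_uz_uU^{\mu_u}$.

We claim that for some constant $C_1$ and all links $l_u,l_v$, possibly equal,
\begin{equation}
\label{eq:comp}
5^{-\alpha}\frac{P_u}{\rho_{uv}^\alpha}\le U^{\mu_u}(x)\le C_1\frac{P_u}{\rho_{uv}^\alpha}\qquad\text{for all }x\in B_v\ .
\end{equation}
Since $|o_u-o_v|\le3\rho_{uv}$, all of $B_u$ is within distance $5\rho_{uv}$ of $x$. This gives the lower bound.

For the upper bound, let $x$ be any point and put $\xi=|x-o_u|$. If $\xi\ge2\ell_u$, all of $B_u$ is at distance at least $(\ell_u+\xi)/3$ from $x$. If $\xi<2\ell_u$, then $B_u\subseteq B(x,3\ell_u)$, and integrating over this ball gives $U^{\mu_u}(x)=O(P_u/\ell_u^\alpha)$, because $\alpha<D'$. In both cases $U^{\mu_u}(x)=O(P_u/(\ell_u+\xi)^\alpha)$. In particular, all our potentials are bounded. Now let $x\in B_v$. Coordinate $D+1$ of $x$ is at least $\ell_v$, so $\ell_v\le2\ell_u+\xi$. Also $|s_u-s_v|\le\xi+\ell_v$. Hence $\rho_{uv}\le2(\ell_u+\xi)$, which proves Eqn.~\ref{eq:comp}.

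Set $\kappa=\lceil5^\alpha C_1(1+2^\alpha/\beta)/c_0\rceil$. For $0\le k\le T$, let $y^k=y-(S_1+\dots+S_{\kappa k})\ge0$ be the demand left after $\kappa k$ steps. If $l_v\in F_t$, then Eqns.~\ref{eq:smooth} and \ref{eq:comp} give $U[F_t]\le C_1(1+2^\alpha/\beta)\sigma_v$ on $B_v$. If $k\ge1$ and $y^k_v>0$, then each of the $\kappa$ sets that make up $y^{k-1}-y^k$ covers $l_v$, so $U[y^{k-1}-y^k]\ge\kappa5^{-\alpha}c_0\sigma_v$ on $B_v$. Therefore,
\begin{equation}
\label{eq:exchange}
U[y^{k-1}-y^k]\ge U[F_t]\quad\text{on }B_v,\qquad\text{whenever }y^k_v>0\text{ and }l_v\in F_t\ .
\end{equation}

For $R\subseteq\{1,\dots,T\}$, let $z^R=\sum_{t\notin R}F_t$. We prove by induction on $k$ that
\begin{equation}
\label{eq:ind}
U[y^k]\le U[z^R]\quad\text{on }\R^{D'},\qquad\text{for every }R\text{ with }|R|=k\ .
\end{equation}
For $k=0$ this holds because $y\le z^\emptyset$. Let $|R|=k\ge1$, and consider any link $l_v$ with $y^k_v>z^R_v$. Then $y^k_v>0$. Moreover $z^R_v<y^k_v\le z^\emptyset_v$, so $l_v\in F_t$ for some $t\in R$. On $B_v$,
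\[
U[y^k]\overset{1}{\le}U[y^{k-1}]-U[F_t]\overset{2}{\le}U[z^{R\setminus\{t\}}]-U[F_t]\overset{3}{=}U[z^R]\ ,
\]
for the following reasons:
\begin{enumerate}
\item Eqn.~\ref{eq:exchange} applies to $l_v$ and $F_t$.
\item The induction hypothesis applies to $R\setminus\{t\}$.
\item By definition, $z^{R\setminus\{t\}}=z^R+F_t$.
\end{enumerate}
Let $\mu=\sum_v(y^k_v-z^R_v)^+\mu_v$ and $\mu'=\sum_v(z^R_v-y^k_v)^+\mu_v$, so that $U^\mu-U^{\mu'}=U[y^k]-U[z^R]$. We have shown that $U^\mu\le U^{\mu'}$ on the support of $\mu$. By Lemma \ref{lem:dom} this holds everywhere, which is Eqn.~\ref{eq:ind}.

For $k=T$ we obtain $U[y^T]\le0$, and so $y^T=0$.
\end{proof}

We can now analyze the algorithm.

\begin{proof}[Proof of Thm.~\ref{th:stab}]
We prove stability for all $m\in\gamma\Lambda$, where
\[
\gamma=\frac{1}{64\kappa AH}\ .
\]
The layers use disjoint slots, so we fix one layer and consider only its links. Note that $x_u<32AHm_u\le1/(2\kappa)$. Let $M=1/\min_ux_u$. This is a power of two, and all shares are multiples of $1/M$. Put
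\[
J_0=\max\{M,\ 2\kappa(n+1),\ 1+\max_u|\rk(u)|\}\ .
\]
Call an epoch \emph{good} if $J\ge J_0$ and every set $Z_u$ has a \emph{private} element, one that lies in no other $Z_w$. For $J\ge J_0$, a given element is private to $Z_u$ with probability at least $J^{-1}(1-1/J)^{n-1}\ge1/(3J)$, independently of the other elements. Such an epoch thus fails to be good with probability at most $ne^{-J/3}$.

Consider a good epoch, and let $S_\theta$ be the set of links that acquire phase $\theta$. Call $l_v$ pending at $\theta$ if $|W_v|<x_vJ$ when the loop reaches $\theta$. We establish three properties.

\emph{(i) For all $l_v\in S_\theta$, we have $a_{S_\theta}(v)\le A$.} List $S_\theta$ in the order in which its links acquire $\theta$, breaking ties arbitrarily. The ranks are non-increasing. Each link succeeded in a slot in which all its predecessors were transmitting, so Lemma \ref{lem:sparse} applies.

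\emph{(ii) Every link ends the epoch with $|W_v|=x_vJ$.} The set $S_\theta$ consists of pending links. Let $l_v\notin S_\theta$ be pending, and consider the control slot of phase $\theta$ in which $q=\rk(v)$ and $i$ is a private element of $Z_v$. In this slot $l_v$ transmitted and failed. All other transmitters had already acquired $\theta$, so they lie in $S_\theta$ and have rank at least $\rk(v)$. By Lemma \ref{lem:cover}, $S_\theta$ covers $l_v$. Thus $S_\theta$ covers all pending links.

By Carath\'eodory's theorem, $m/\gamma$ is a convex combination $\sum_i\phi_iF_i$ of at most $n+1$ feasible sets. The integer vector $y=Jx$ then satisfies $y\le\sum_i\lceil J\phi_i/(2\kappa)\rceil F_i$. The right side is a sum of $T\le J/(2\kappa)+n+1\le J/\kappa$ feasible sets. Lemma \ref{lem:key}, applied to the first $\kappa T\le J$ phases, gives (ii).

\emph{(iii) Divide the phases into $M$ blocks of $J/M$ consecutive phases. Then each $W_v$ is a union of blocks.} The same sets $Z_u$ are used for every phase, so $S_\theta$ depends only on which links are pending at $\theta$. Suppose that all $|W_v|$ are multiples of $J/M$ at the start of a block. The quotas $x_vJ$ are such multiples too. Hence the same links are pending at every phase of the block, and $S_\theta$ is constant on the block. Property (iii) follows by induction on the blocks.

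We turn to the data slots of the following epoch. Divide that epoch into \emph{periods} of $M$ rounds. The block of the phase used in data slot $i$ is given by the reversed lowest $\log_2M$ bits of $i$, so each period visits each block exactly once. By (ii) and (iii), each period contains exactly $x_vM$ data slots whose phase lies in $W_v$.

In a data slot with phase $\theta$, let every link of $S_\theta$ toss its coin, whether or not it has a packet. Call the slot an \emph{opportunity} for $l_v\in S_\theta$ if its coin selects it, and the other selected links have total affectance less than $1$ on it. In an opportunity, $l_v$ delivers a packet if it has one. By (i), the expected affectance from the selected links is at most $1/2$. By Markov's inequality, the slot is an opportunity with probability at least $1/(4A)$.

Let $j^*$ be the last epoch that is not good, or $0$ if there is none, and let $t^*$ be the slot at which epoch $j^*+2$ begins. Since epoch $j+2$ begins within $O(HJ^4)$ slots,
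\begin{equation}
\label{eq:startup}
\Ex(t^*)=O\Big(HJ_0^4+\sum_{j:\,2^j\ge J_0}H\,16^j\,n\,e^{-2^j/3}\Big)=O(HJ_0^4)\ .
\end{equation}
Condition on the sets $Z_u$ of all epochs. They determine $t^*$ and all sets $W_u$, and they are independent of the arrivals and of the coins in the data slots. Number the periods from $t^*$ on by $i=0,1,\dots$. Let $Q_i$ be the queue length of $l_v$ at the start of period $i$, and let $X_i$ and $Y_i$ be its numbers of arrivals and opportunities in that period. Then
\[
Q_{i+1}\le(Q_i-Y_i)^++X_i\ .
\]
The $X_i$ are i.i.d., with mean $2HMm_v$ and finite variance. The $Y_i$ are independent of each other and of the arrivals. Each dominates a binomial variable with parameters $x_vM$ and $1/(4A)$, whose mean is at least $4HMm_v$.

By monotonicity of the recursion, $Q_i$ is stochastically at most $Q_0$ plus the length of an initially empty queue with these arrivals and i.i.d.\ binomial service. That queue has negative drift and increments of finite variance, so its expected length is bounded \cite[Ch.~X]{Asmussen}. The conditional expected queue length of $l_v$ is therefore, at all times, at most $m_vt^*$ plus a number that does not depend on the time or on the conditioning. Eqn.~\ref{eq:startup} completes the proof.
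\end{proof}

\noindent\textbf{Remark:}
The efficiency does not depend on the network, but the bound on the queues does. By Eqn.~\ref{eq:startup}, the expected start-up time is polynomial in $n$, $H$, $\max_u|\rk(u)|$ and $1/\min_um_u$. Of these, the senders need to know only $H$.

\section{Proof of Instability}
\label{sec:instab}

In this section we prove Thm.~\ref{th:instab}, directly for assisted algorithms. We build a tree-shaped network in which each link has a set of \emph{blockers} among its descendants. A link will fail if one of its blockers transmits, and succeed otherwise, whatever the remaining links do. This has to hold exactly. If some combination of transmissions brought a link near its SINR threshold, the link could use it to detect its ancestors.

Let $\eta=\min\{\varepsilon/2,\,1/(4\beta),\,1\}$. Fix a constant $K\ge\max\{96,\,\beta,\,2^\alpha,\,3/\eta\}$, and put $f(g)=(16g^4)^\alpha K^g/\beta$. We take $K$ so large that
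\begin{equation}
\label{eq:K}
\big(1+4g^2f(g)\big)K^{-2g}\le\frac\eta2\quad\text{for all }g\ge1,
\qquad\text{and}\qquad
\frac{2^{\alpha+1}}{\beta}\sum_{b\ge1}\Big(\frac{48}{K}\Big)^b\le\eta\ .
\end{equation}

For an integer $i\ge1$, let $\nu(i)$ be the largest tower number dividing $i$. Each tower number contributes at most $k$ to $\sum_{i\le k}\nu(i)$, so
\begin{equation}
\label{eq:nu}
\sum_{i\le k}\nu(i)\le k\log^*k\ .
\end{equation}
For an integer $g\ge1$, let $b(g)$ be the largest tower number whose square is at most $g$. Then $b(g)^2\le g<4^{b(g)}$.

The network uses $k$ types from $\calT$, which we call \emph{levels}. In this section $\ell_i$, $P_i$ and $\sigma_i$ denote the length, power and signal of level $i$. We require
\begin{equation}
\label{eq:levels}
P_{i+1}\ge K^{\nu(i)}P_i\qquad\text{and}\qquad\sigma_{i+1}\le K^{-2}\sigma_i\qquad\text{for }1\le i<k\ .
\end{equation}
The occasional large jumps in power will separate blockers from harmless links.

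\subsection{The network}

We define networks $L_1,\dots,L_k$ on the line. The network $L_j$ has a \emph{root} link of level $j$, with receiver at $0$ and sender at $-\ell_j$. For each $g=1,\dots,j-1$, it also contains $g$ translates of $L_{j-g}$. We call these the \emph{branches} of \emph{gap} $g$. The links in the branches are the \emph{descendants} of the root, and the root is their \emph{ancestor}.

Number the branches $p=1,2,\dots$ in order of non-decreasing gap. Consider branch $p$, with gap $g$, and note that $p\le g^2$. Put $i=j-g$ and $b=b(g)$. The \emph{cutoff} of the branch is the largest $h\in\{1,\dots,i\}$ such that $h=1$ or $P_h\ge K^bP_{h-1}$. The links of level at least $h$ in the branch are called \emph{blockers} of the root of $L_j$. In particular, the root of the branch is a blocker.

By Eqn.~\ref{eq:levels}, an index $h$ satisfies the stated condition whenever $b$ divides $h-1$. Between the cutoff and level $i$, consecutive powers differ by a factor less than $K^b$. Hence the cutoff satisfies
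\begin{equation}
\label{eq:cutoff}
i-h<b\qquad\text{and}\qquad P_i\le K^{b^2}P_h\le K^gP_h\ .
\end{equation}

Let $R_p=(\beta P_h/\sigma_j)^{1/\alpha}$. Since $P_j\ge KP_h\ge\beta P_h$, we have $R_p\le\ell_j$. The \emph{territory} of the branch is the open interval
\[
\Big(\frac{R_p}{2}\Big(1+\frac1{p+1}\Big),\ \frac{R_p}{2}\Big(1+\frac1p\Big)\Big)\subseteq\Big(\frac{R_p}{2},R_p\Big)\ .
\]
We place the receiver of the root of the branch at the midpoint of the territory. This completes the definition of $L_j$.

Territories are pairwise disjoint. For branches with equal cutoffs this is clear. For different cutoffs, the values $R_p$ differ by a factor of at least $K^{1/\alpha}\ge2$. Let $\delta_p=R_p/(16g^4)$. The territory has length $R_p/(2p(p+1))\ge4\delta_p$, and Eqn.~\ref{eq:cutoff} gives
\begin{equation}
\label{eq:delta}
P_i/\delta_p^\alpha\le f(g)\,\sigma_j\ .
\end{equation}

\begin{observation}
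\label{obs:geom}
\begin{enumerate}
\item[(a)] All nodes of $L_j$ lie in $[-\ell_j,\ell_j]$. The nodes of branch $p$ lie in its territory, at distance at least $\delta_p$ from the nodes of all other branches.
\item[(b)] For $h\le i$, the network $L_i$ has at most $3^{i-h}$ links of level $h$. Its links of level at most $h$ have total power at most $2\cdot3^{i-h}P_h$.
\end{enumerate}
\end{observation}

\begin{proof}
(a) By Eqns.~\ref{eq:delta}, \ref{eq:levels} and \ref{eq:K}, we have $P_i/\delta_p^\alpha\le f(g)K^{-2g}\sigma_i\le\sigma_i$, that is, $\ell_i\le\delta_p$. By induction, the branch lies within distance $\delta_p$ of the midpoint of its territory. Both claims follow.

(b) The count follows by induction on $i$, since $\sum_{g\ge1}g3^{-g}<1$. The total power is then at most $3^{i-h}P_h\sum_{t\ge0}(3/K)^t$.
\end{proof}

In particular, $L_i$ has fewer than $3^i$ links and total power at most $2P_i$. Every link of $L_k$ is the root of a copy of some $L_j$, which defines its descendants and its blockers.

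\begin{lemma}
\label{lem:exact}
In $L_k$, a transmitting link succeeds if and only if none of its blockers transmits. The total power that a sender of level $j$ receives from the other senders is at most $\varepsilon\sigma_j$.
\end{lemma}

\begin{proof}
Consider a link of level $j$. A blocker in its branch $p$ has power at least $P_h$ and lies at distance less than $R_p$ from the receiver. It causes interference greater than $\sigma_j/\beta$, so the link fails. It remains to bound the effect of all other links, assuming that they all transmit.

\emph{Descendants.} Consider a branch of level $i$ with cutoff $h>1$. By Obs.~\ref{obs:geom}(b), the definition of the cutoff and Eqn.~\ref{eq:cutoff}, its links that are not blockers have total power at most
\[
2\cdot3^{i-h+1}P_{h-1}\le2(3/K)^bP_h\ .
\]
They lie at distance at least $R_p/2$ from the receiver, so they cause interference at most $2^{\alpha+1}(3/K)^b\sigma_j/\beta$. The branches with a given value of $b$ have gaps below $4^b$, so there are at most $16^b$ of them. By Eqn.~\ref{eq:K}, the descendants that are not blockers cause interference at most $\eta\sigma_j$ at the receiver.

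All descendants together have power at most $\sum_{g\ge1}2gK^{-g}P_j\le3P_j/K$, and they lie at distance at least $\ell_j$ from the sender. The sender thus receives at most $\eta\sigma_j$ from them.

\emph{Other links.} Consider any copy of any $L_j$, and a node $x$ in its branch $p$, of gap $g$ and level $i=j-g$. We bound the power received at $x$ from the links of this copy outside branch $p$, using Obs.~\ref{obs:geom} and Eqn.~\ref{eq:delta}.
\begin{itemize}
\item The sender of the root is at distance at least $\ell_j$, and contributes at most $\sigma_j$.
\item Another branch $p'$ of gap $g'\le g$ has total power at most $2P_{j-g'}$ and is at distance at least $\delta_{p'}$. It contributes at most $2f(g')\sigma_j\le2f(g)\sigma_j$. There are at most $g^2$ such branches.
\item The branches of gap greater than $g$ have total power at most $\sum_{t\ge1}2(g+t)K^{-t}P_i\le2gP_i$, and are at distance at least $\delta_p$. They contribute at most $2gf(g)\sigma_j$.
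\end{itemize}
The sum is at most $(1+4g^2f(g))\sigma_j\le\eta\sigma_i/2$, by Eqns.~\ref{eq:levels} and \ref{eq:K}.

Now take a link of level $i_0$ whose ancestors have levels $i_1<\dots<i_t$. Apply this bound to the copies rooted at these ancestors. Each node of the link receives at most $\frac\eta2(\sigma_{i_0}+\dots+\sigma_{i_{t-1}})\le\eta\sigma_{i_0}$ from the other links that are not its descendants.

In total, a link of level $j$ whose blockers are silent suffers interference at most $2\eta\sigma_j\le\sigma_j/(2\beta)$. It succeeds, by Assumption \ref{ass:noise}. Its sender always receives at most $2\eta\sigma_j\le\varepsilon\sigma_j$.
\end{proof}

The network is easy to schedule centrally.

\begin{lemma}
\label{lem:color}
$L_k$ can be partitioned into $\log^*k+1$ feasible sets. If $P_{i+1}\ge K^kP_i$ for all $i<k$, two sets suffice.
\end{lemma}

\begin{proof}
Suppose that $l_u$ is a blocker of two of its ancestors $l_v$ and $l_w$, where $l_w$ has the higher level. Let $g$ be the gap of the branch of $l_v$ that contains $l_u$. Let the branch of $l_w$ that contains $l_u$ have gap $g'$, level $i'$ and cutoff $h'$. This branch also contains $l_v$, so the level of $l_u$ is at most $i'-g$. It is also at least $h'$. By Eqn.~\ref{eq:cutoff},
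\[
b(g)\le g\le i'-h'<b(g')\ .
\]
The ancestors that $l_u$ blocks thus correspond to distinct tower numbers below $k$, and there are at most $\log^*k$ of them.

Color the links in order of decreasing level, giving each a color different from those of the links that it blocks. This uses at most $\log^*k+1$ colors, and each color class is feasible by Lemma \ref{lem:exact}. Under the stronger hypothesis, the cutoff of every branch equals its level. Then each link blocks only its lowest ancestor, and two colors suffice.
\end{proof}

\subsection{Bounding the throughput}

In contrast, a distributed algorithm has to spend its time on the $k$ levels almost separately.

\begin{lemma}
\label{lem:three}
Run an assisted algorithm on $L_k$, with the same arrival distribution at every link and with independent, uniformly random identifiers. Choose one link of each level. In every slot, the expected number of chosen links that transmit successfully is at most $3$.
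\end{lemma}

\begin{proof}
Condition on the shared random string. The private inputs of the links, namely their random bits, arrivals and identifiers, are independent and identically distributed. By Lemma \ref{lem:exact}, all the feedback that a link receives is determined by its own actions and those of its descendants. By induction on time, the links in a copy of $L_j$ therefore act exactly as they would if this copy were the whole network. Their actions are a function of their own private inputs, and it is the same function for all copies of $L_j$.

Fix a slot. All links of level $j$ then have the same probability $\pi_j$ of transmitting successfully in it, and the branches of a link behave independently. A link succeeds only if no root of one of its branches transmits, and hence only if no such root succeeds. Thus,
\[
\pi_j\le\prod_{i<j}(1-\pi_i)^{j-i}\le\exp\Big(-\sum_{i<j}(j-i)\pi_i\Big)\ .
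\]
If $\sum_j\pi_j<1$, we are done. Otherwise, let $j_0$ be the first index with $\pi_1+\dots+\pi_{j_0}\ge1$. This sum is less than $2$. For $j>j_0$ we get $\pi_j\le e^{-(j-j_0)}$, and these terms add up to less than $1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:instab}]
Suppose that $k\ge7$ levels satisfy Eqn.~\ref{eq:levels}, and that $L_k$ splits into $\chi$ feasible sets. Give every link Bernoulli arrivals of rate $7/k$. The rate vector lies in $(7\chi/k)\Lambda$.

Choose one link of each level. In $t$ slots, these links receive $7t$ packets in expectation. Random identifiers are distinct with probability at least $1/2$. Conditioned on this event, the chosen links deliver at most $6t$ packets in expectation, by Lemma \ref{lem:three}. Their expected total backlog, averaged over the finitely many assignments of distinct identifiers, is thus at least $t$. For some assignment it is unbounded. Hence the efficiency ratio is at most $7\chi/k$.

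For (a), let $\lambda=\lceil\log_2K\rceil$ and $k=\lfloor H/(3\lambda\log^*H)\rfloor$. If $k<7$, then $H$ is bounded by a constant and there is nothing to prove. Otherwise, take a chain of $H$ types. Let level $1$ be its first type, and let level $i+1$ lie $2\lambda\nu(i)$ steps after level $i$. By Eqn.~\ref{eq:nu}, this needs at most $1+2\lambda k\log^*k\le H$ types, and Eqn.~\ref{eq:levels} holds. By Lemma \ref{lem:color}, the efficiency ratio is at most
\[
\frac{7(\log^*k+1)}{k}=O\Big(\frac{(\log^*H)^2}{H}\Big)\ .
\]

For (b), let $k=\lfloor\log_3n\rfloor$, which we may assume is at least $7$. Since there are chains of every size, we can take consecutive levels $\lambda k$ steps apart. Then Eqn.~\ref{eq:levels} holds, and Lemma \ref{lem:color} gives $\chi=2$. The network has fewer than $3^k\le n$ links, and the efficiency ratio is at most $14/k=O(1/\log n)$.
\end{proof}

\noindent\textbf{Remark:}
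The network $L_k$ does not depend on the algorithm. The bounds therefore hold even if every sender has a complete map of the network, as long as it is not told which link of its level it is. We do not know whether the factor $(\log^*H)^2$ between Thms.~\ref{th:stab} and \ref{th:instab} can be removed, or whether Thm.~\ref{th:stab} holds for all power schemes in general metric spaces.

\end{document}
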